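\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\T}{^\intercal}
\newcommand{\bJ}{\mathbf J}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A Parity Obstruction to Stabilization by Time-Local Conditional Equilibria in $N$-Player Linear-Quadratic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the state dynamics generated by Liu's time-local conditional equilibria in discounted linear-quadratic games with scalar actions and a common positive definite state cost. We assume that the optimal regulator of every coalition, including every single player, is stabilizing. If the drift matrix has an odd number of real eigenvalues above the discount rate and none equal to it, then every equilibrium of an even number of players is unstable, whatever the exploration weights. The obstruction persists for positive joint laws whose conditional Kullback--Leibler error, uniformly in the opponents' actions, is at most a constant plus a small multiple of the squared state. When the state dimension is unrestricted, parity is the only constraint on which coalitions of two or more players are stable: every other pattern occurs with exact equilibria. In particular, for each $N$ there is a game with one unstable mode in which every odd coalition stabilizes the state and every even coalition earns $-\infty$.
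\end{abstract}

\section{Introduction}

Entropy regularization turns the optimal control of a diffusion into a Gibbs density over actions \cite{WZZ20}, which can be learned by martingale methods \cite{JZ23}. Liu \cite{Liu26} extended this construction to $N$-player games by letting each player plan as if the opponents' present actions were permanent. A joint law whose full conditionals are the resulting Gibbs responses is a \emph{time-local conditional equilibrium}. That paper characterizes existence. For compact action sets it also constructs approximate joint laws and converts their conditional Kullback--Leibler error into a bound on each player's loss \cite[Thm.~16, Cors.~17 and~20]{Liu26}.

This loss is computed inside the player's own forecast, and it is zero at an exact equilibrium. The natural strengthening would be a guarantee for the state process and the payoffs that arise when the joint law is played. The weakest such guarantee is stability. It is not addressed in \cite{Liu26}, whose linear-quadratic benchmark has a scalar, mean-reverting state.

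Separately optimized controllers are known to be capable of destabilizing a system. Examples occur in noncooperative model predictive control \cite{RS08}, and spectral conditions for stability and instability of receding horizon linear-quadratic games were recently given in \cite{SHNK26}. There the players respond to predicted input sequences. Reliable stabilization asks for controllers that work both alone and together \cite{GMP09}, but those controllers are designed for the purpose. In the frozen model they are dictated by the cost.

We consider a setting that favors the model. It is the benchmark of \cite{Liu26} with a vector state, in which all players share the state cost and the optimal regulator of every coalition is stabilizing. Let $A$ be the drift matrix and $\rho$ the discount rate. Our first result is that if $\det(\rho I-A)<0$, then \emph{every} equilibrium of an even number of players is unstable. Approximate compatibility does not help. Under a positive joint law with uniformly bounded conditional Kullback--Leibler error, however large the bound, the state diverges exponentially almost surely. Mean-square divergence from an open set of initial states persists even if the error may grow like a small multiple of $|x|^2$, and this order is sharp.

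Our second result shows that there is no other restriction on which coalitions are stable, provided the state dimension may be large. Fix the number $k$ of unstable eigenvalues, all with real part above $\rho$. If $k$ is even, including $k=0$, any family of coalitions containing the singletons is the family of stable coalitions of some game. If $k$ is odd, such a family occurs exactly when it contains no even coalition. The games can be chosen so that every coalition has an exact equilibrium for all exploration weights, and so that each unstable coalition has realized payoff $-\infty$. Thus, in the linear-quadratic class, zero frozen loss gives no bound on the realized loss, even for a mean-reverting state.

The closest precedent for the first result is Niederlinski's determinant test for decentralized integral control \cite{Nie71}, as extended to unstable plants by Hovd and Skogestad \cite{HS94}. Their sign condition contains the same factor $(-1)^{k(N-1)}$ when each of $N$ loops sees all $k$ unstable poles, and the idea of comparing signs at zero and infinite frequency comes from this literature. Frozen responses contain no integrators. We show that the frozen forecast and the common cost fix the sign at zero frequency, while normalizability of the joint law fixes it at infinity. The second result rests on an inverse optimal control theorem in the spirit of Kalman \cite{Kal64}, in which one cost must generate $N$ separate optimal responses together with their cross-reactions. We are not aware of an earlier version of that theorem or of the classification.

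Section~\ref{sec:prelim} collects notation, and Section~\ref{sec:problem} computes the responses and defines the closed loop. Section~\ref{sec:parity} proves the obstruction. Section~\ref{sec:realization} solves the inverse problem, and Section~\ref{sec:class} derives the classification. Section~\ref{sec:example} gives a two-player example, and Section~\ref{sec:conclusion} discusses the scope of the results.

\section{Preliminaries}\label{sec:prelim}

A \emph{coalition} is a nonempty set $S\subset\{1,\ldots,N\}$. It is even or odd according to $|S|$. For an $N\times N$ matrix, the subscript $S$ denotes the principal submatrix. We write $\one$ for the all-ones vector, $\bJ=\one\one\T$, and $z-A$ for $zI-A$. Eigenvalues are counted with multiplicity. A matrix or polynomial is \emph{Hurwitz} if its eigenvalues or roots have negative real parts.

All polynomials and rational functions have real coefficients. For a rational matrix $f$, put $f^\sim(z)=f(-z)\T$, which is the Hermitian adjoint on the imaginary axis. We call $f$ \emph{proper} if it is finite at infinity. For a polynomial $a$, the notation $f\equiv g\pmod a$ means that $f$, $g$ and $(f-g)/a$ are holomorphic at the roots of $a$.

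We use two standard facts.
\begin{enumerate}
\item[(F1)] If $(A,B)$ is stabilizable and $Q\succ0$, then $A\T P+PA-PBB\T P+Q=0$ has a unique symmetric solution for which $A-BB\T P$ is Hurwitz. This solution depends continuously on the data \cite{LR95}.
\item[(F2)] A real polynomial matrix $Z=Z^\sim$ that is positive definite on the imaginary axis equals $H^\sim H$ for a real square polynomial matrix $H$ \cite{You61}.
\end{enumerate}

\section{Problem Formulation}\label{sec:problem}

\subsection{The Game and Its Coalitions}

The state $X_t\in\R^d$ and the actions $u^i_t\in\R$ satisfy
\[
dX_t=\Big(AX_t+\sum_{i=1}^Nb_iu^i_t\Big)dt+\sigma\,dW_t,
\]
where $\sigma>0$ and $W$ is a $d$-dimensional Brownian motion. Player $i$ has running reward $-x\T Qx-(u^i)^2$ with $Q\succ0$, discount rate $\rho>0$, and exploration weight $\gamma^i>0$. Unequal action costs reduce to this case by rescaling the actions. Put $B=(b_1,\ldots,b_N)$, $\Gamma=\diag(\gamma^i)$, and $\hat A=A-\rho/2$.

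The game of a coalition $S$ is obtained by deleting the other players. Let $B_S$ consist of the columns $b_i$, $i\in S$. When $(A,B_S)$ is stabilizable, let $P_S$ be the solution given by (F1) of
\begin{equation}\label{eq:riccati}
\hat A\T P_S+P_S\hat A-P_SB_SB_S\T P_S+Q=0,
\end{equation}
and set $A_S^*=A-B_SB_S\T P_S$. This is the drift matrix under the feedback that maximizes the discounted reward $-x\T Qx-\sum_{i\in S}(u^i)^2$. For $S=\{i\}$ we write $P_i$ and $A_i$.

The following condition excludes instability caused by lack of control or by heavy discounting.

\begin{assumption}\label{ass}
Each pair $(A,b_i)$ is stabilizable, and $A_S^*$ is Hurwitz for every coalition $S$.
\end{assumption}

For fixed $(A,B,Q)$, the first condition implies the second for all sufficiently small $\rho$, by (F1). All games below satisfy Assumption~\ref{ass}.

\subsection{Frozen Responses}

Following \cite{Liu26}, player $i$ holds $u^{-i}$ constant forever and maximizes the discounted reward plus $\gamma^i$ times the entropy of its action density. Define $K\in\R^{N\times d}$ by its rows $K_i$, and $M\in\R^{N\times N}$ by its entries:
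\begin{equation}\label{eq:KM}
K_i=b_i\T P_i,\qquad M_{ii}=1,\qquad M_{ij}=b_i\T(\rho-A_i\T)^{-1}P_ib_j\quad(j\ne i).
\end{equation}
Let $K_S$ consist of the rows $K_i$, $i\in S$. These matrices describe the responses of all coalitions at once.

\begin{proposition}\label{prop:response}
In the game of $S$, the frozen response $\pi^i_*(\cdot\mid u^{-i};x)$ is Gaussian with variance $\gamma^i/2$ and mean $-K_ix-\sum_{j\in S\setminus\{i\}}M_{ij}u^j$. A time-local conditional equilibrium exists if and only if $\Gamma_S^{-1}M_S$ is symmetric and positive definite. It is then Gaussian, with mean $-M_S^{-1}K_Sx$ and a covariance independent of $x$.
\end{proposition}

\begin{proof}
Put $\xi=\sum_{j\in S\setminus\{i\}}b_ju^j$. Evaluating the Gaussian partition function, the frozen HJB equation becomes
\[
\rho V=(Ax+\xi)\T\nabla V+\tfrac{\sigma^2}2\Delta V-x\T Qx+\tfrac14(b_i\T\nabla V)^2+\tfrac{\gamma^i}2\log(\pi\gamma^i).
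\]
It is solved by $V=-x\T P_ix-2x\T\ell+\text{const}$, where $(\rho-A_i\T)\ell=P_i\xi$. The usual verification argument applies, because $Q\succ0$ forces $\liminf_te^{-\rho t}\EE|X_t|^2=0$ under any policy of finite reward. The Gibbs density has mean $-b_i\T(P_ix+\ell)$ and variance $\gamma^i/2$, as claimed.

The vector with entries $\partial_{u^i}\log\pi^i_*$ is therefore $-2\Gamma_S^{-1}(M_Su+K_Sx)$. By \cite[Thm.~7]{Liu26}, an equilibrium exists exactly when this field has a potential $\Phi$ with $e^\Phi$ integrable, and it is then proportional to $e^\Phi$. A potential exists exactly when $\Gamma_S^{-1}M_S$ is symmetric. In that case $\Phi=-u\T\Gamma_S^{-1}(M_Su+2K_Sx)$, which gives the remaining assertions.
\end{proof}

Charging each player for the others' actions as well would add a constant to every frozen problem. The same responses thus arise when all players have the identical running reward $-x\T Qx-|u|^2$.

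\subsection{The Closed Loop}

A \emph{joint policy} for $S$ is a measurable family $\psi(\cdot;x)$ of positive densities on $\R^S$ with finite first moments. Write $\bar u(x)$ for its mean. Averaging the coefficients, as in \cite{WZZ20,Liu26}, gives the state equation
\begin{equation}\label{eq:closed}
dX_t=\big(AX_t+B_S\bar u(X_t)\big)dt+\sigma\,dW_t .
\end{equation}
At an equilibrium the drift is $\bar A_Sx$, where
\[
\bar A_S=A-B_SM_S^{-1}K_S .
\]
We call $S$ \emph{stable} if its equilibrium exists and $\bar A_S$ is Hurwitz. Singletons are stable, since $\bar A_{\{i\}}=A_i$. The \emph{realized payoff} of player $i\in S$ at the equilibrium $\psi$ is
\[
\EE\int_0^\infty e^{-\rho t}\int_{\R^S}\big[-X_t\T QX_t-(u^i)^2-\gamma^i\log\psi(u^i\mid u^{-i};X_t)\big]\psi(u;X_t)\,du\,dt .
\]

\begin{remark}\label{rem:payoff}
If $\bar A_S$ has an eigenvalue with real part at least $\rho/2$, then every realized payoff is $-\infty$ from every initial state. Indeed, the entropy term is constant, $Q\succ0$, and the trace of the covariance of $X_t$ is at least $\sigma^2\int_0^te^{\rho s}ds$.
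\end{remark}

\section{The Parity Obstruction}\label{sec:parity}

\subsection{A Determinant Identity}

Introduce the rational matrices
\[
G(z)=(z-\hat A)^{-1}B,\qquad \Pi=I+G^\sim QG,\qquad F=M+KG,
\]
and let $g_i$ be the columns of $G$. Put
\[
\alpha(z)=\det(z-\hat A),\qquad \alpha_S(z)=\det(z+\rho/2-A_S^*),\qquad\alpha_i=\alpha_{\{i\}}.
\]
Each $\alpha_S$ is Hurwitz by (F1). The diagonal entries of $F$ are
\[
\phi_i:=1+K_ig_i=\alpha_i/\alpha .
\]
The next proposition is Kalman's return difference identity \cite{Kal64} together with its off-diagonal part. The frozen forecast appears as the vanishing of the remainder at one point. The proof uses only the stabilizability part of Assumption~\ref{ass}.

\begin{proposition}\label{prop:factor}
There is a proper rational matrix $h$ with zero diagonal, no poles in $\re z\le0$, and $h(-\rho/2)=0$, such that
\begin{equation}\label{eq:factor}
\Pi=\diag(\phi_i^\sim)\,(F+h).
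\end{equation}
Moreover, for every coalition $S$,
\begin{equation}\label{eq:detPi}
\alpha^\sim\alpha\det\Pi_S=\alpha_S^\sim\alpha_S .
\end{equation}
\end{proposition}

\begin{proof}
Write \eqref{eq:riccati} for player $i$ as
\[
Q=(-z-\hat A\T)P_i+P_i(z-\hat A)+K_i\T K_i.
\]
Multiplying by $g_i^\sim$ on the left and $g_j$ on the right gives
\[
g_i^\sim Qg_j=\phi_i^\sim K_ig_j+g_i^\sim P_ib_j .
\]
For $j=i$ the last term is $\phi_i^\sim-1$, so $\Pi_{ii}=\phi_i^\sim\phi_i$. With $\hat A_i=A_i-\rho/2$ we have $(z-\hat A_i)g_i=b_i\phi_i$, and hence
\begin{equation}\label{eq:gi}
g_i^\sim P_ib_j=\phi_i^\sim\, b_i\T(-z-\hat A_i\T)^{-1}P_ib_j .
\end{equation}
Thus \eqref{eq:factor} holds with $h_{ij}=b_i\T(-z-\hat A_i\T)^{-1}P_ib_j-M_{ij}$ for $j\ne i$. This function has no poles in $\re z\le0$ because $\hat A_i$ is Hurwitz, and it vanishes at $-\rho/2$ by \eqref{eq:KM}.

The same multiplication with $(B_S,P_S)$ in place of $(b_i,P_i)$ gives $\Pi_S=U^\sim U$, where $U=I+B_S\T P_S(z-\hat A)^{-1}B_S$. Since $\det U=\alpha_S/\alpha$, this proves \eqref{eq:detPi}.
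\end{proof}

Taking determinants at the point where $h$ vanishes gives the obstruction.

\begin{theorem}\label{thm:parity}
Under Assumption~\ref{ass}, every coalition satisfies
\begin{equation}\label{eq:identity}
\det\begin{pmatrix}-A&-B_S\\K_S&M_S\end{pmatrix}
=\det(\rho-A)^{|S|-1}\,\frac{\det(-A_S^*)\det(\rho-A_S^*)}{\prod_{i\in S}\det(\rho-A_i)},
\end{equation}
and the fraction is positive. Consequently, if $\det(\rho-A)<0$ and an even coalition $S$ has a time-local conditional equilibrium, then $\bar A_S$ has a positive real eigenvalue.
\end{theorem}

\begin{proof}
The Schur complement formula and Proposition~\ref{prop:factor} give
\[
\det\begin{pmatrix}z-\hat A&-B_S\\K_S&M_S+h_S(z)\end{pmatrix}
=\alpha\det(F_S+h_S)
=(\alpha^\sim)^{|S|-1}\frac{\alpha_S\alpha_S^\sim}{\prod_{i\in S}\alpha_i^\sim}.
\]
The first and last expressions are holomorphic at $z=-\rho/2$, and their values there are the two sides of \eqref{eq:identity}. The fraction is positive because $A_S^*$ and the $A_i$ are real Hurwitz matrices.

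If an equilibrium exists, then $\det M_S>0$ by Proposition~\ref{prop:response}, and the left side of \eqref{eq:identity} equals $\det M_S\det(-\bar A_S)$. Under the stated hypotheses, $\det(s-\bar A_S)$ is therefore negative at $s=0$. It is positive for large real $s$, so it has a positive root.
\end{proof}

For patient players the instability outweighs the discounting.

\begin{corollary}\label{cor:patient}
Fix $(A,B,Q)$ with $Q\succ0$, each $(A,b_i)$ stabilizable, and $\det(-A)<0$. There is $\rho_0>0$ such that, for $0<\rho<\rho_0$ and any exploration weights, every equilibrium of an even coalition gives each member realized payoff $-\infty$.
\end{corollary}

\begin{proof}
By (F1), the matrices $K$, $M$ and $A_S^*$ converge as $\rho\downarrow0$, and the limits of the $A_S^*$ are Hurwitz. For even $S$ the right side of \eqref{eq:identity} thus has a negative limit. Replacing $-A$ by $\rho/2-A$ on the left does not change the limit. Hence, for small $\rho$, existence of an equilibrium implies $\det(\rho/2-\bar A_S)<0$. Then $\bar A_S$ has a real eigenvalue above $\rho/2$, and Remark~\ref{rem:payoff} applies.
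\end{proof}

\subsection{Approximate Joint Realization}

We measure the error of a joint policy as in \cite[Thm.~16]{Liu26}, keeping the dependence on the state:
\[
\varepsilon_\psi(x)=\max_{i\in S}\operatorname*{ess\,sup}_{u^{-i}}
D_{\rm KL}\big(\psi(\cdot\mid u^{-i};x)\,\big\|\,\pi^i_*(\cdot\mid u^{-i};x)\big).
\]
The following lower bound does not assume that the responses are compatible.

\begin{theorem}\label{thm:robust}
Suppose that Assumption~\ref{ass} holds, $\det(\rho-A)<0$, and $S$ is even. There are $\eta,\lambda>0$, depending only on the game, the weights and $S$, with the following property. Let $\psi$ be a joint policy such that $\varepsilon_\psi(x)\le C+\eta|x|^2$ for all $x$ and some $C<\infty$.
\begin{enumerate}
\item From a nonempty open set of initial states, every solution of \eqref{eq:closed} satisfies $\EE|X_t|^2\ge e^{2\lambda t}$ for all $t\ge0$.
\item If $\varepsilon_\psi$ is bounded, then from every initial state every solution satisfies $\liminf_{t\to\infty}t^{-1}\log|X_t|\ge\lambda$ almost surely.
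\end{enumerate}
\end{theorem}

\begin{proof}
Fix $x$, let $u\sim\psi(\cdot;x)$, and define
\[
e^i=\EE[u^i\mid u^{-i}]-u^i+(M_Su+K_Sx)^i .
\]
This is the difference between the conditional mean under $\psi$ and the mean of $\pi^i_*$. A law whose mean differs by $\delta$ from that of a Gaussian of variance $v$ has relative entropy at least $\delta^2/(2v)$ with respect to it; use linear test functions in the entropy variational formula. With $\bar\gamma=\sum_{i\in S}\gamma^i$, we obtain
\begin{equation}\label{eq:meanerror}
|e|^2\le\bar\gamma\,\varepsilon_\psi(x)\quad\text{a.s.},\qquad M_S\bar u(x)+K_Sx=\EE e .
\end{equation}

We first show that, for suitable $\eta$, no such $\psi$ exists unless $\det M_S>0$. Suppose that $w\T M_S=0$ for a unit vector $w$. Then $w\T K_S\ne0$, because the determinant in \eqref{eq:identity} is nonzero. By \eqref{eq:meanerror}, $|w\T K_Sx|^2\le\bar\gamma(C+\eta|x|^2)$ for all $x$. This is impossible for $\eta<|w\T K_S|^2/\bar\gamma$.

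Suppose next that $\det M_S<0$. Then $w\T M_S=-\mu w\T$ for some $\mu>0$ and real $w\ne0$. Take $x=0$ and $Y=w\T u$. For any $y\in\R$, Jensen's inequality gives
\[
\EE(Y-y)_+\ge\EE\big(\EE[Y\mid u^{-i}]-y\big)_+\ge\EE\big[1_{\{Y>y\}}(\EE[Y\mid u^{-i}]-y)\big].
\]
Subtract the left side and sum over $i$. Since $\sum_i(\EE[Y\mid u^{-i}]-Y)=\mu Y+w\T e$, we find
\[
\EE\big[1_{\{Y>y\}}(\mu Y+w\T e)\big]\le0 .
\]
This fails for large $y$, because $e$ is bounded and $\psi$ is positive.

It remains to treat $\det M_S>0$. As in Theorem~\ref{thm:parity}, $\bar A_S$ has a real eigenvalue $\lambda_0>0$. By \eqref{eq:meanerror}, the drift in \eqref{eq:closed} is $\bar A_Sx+r(x)$, where $|r|^2\le c_0\varepsilon_\psi$ and $c_0=\bar\gamma\|B_SM_S^{-1}\|^2$. Choose $\lambda\in(0,\lambda_0)$ so that $2\lambda$ is not a sum of two eigenvalues of $\bar A_S$. Then
\[
(\bar A_S-\lambda)\T L+L(\bar A_S-\lambda)=I
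\]
has a symmetric solution $L$. The form $V(x)=x\T Lx$ is positive on a real eigenvector for $\lambda_0$. Choose $\eta$ with $4\|L\|^2c_0\eta\le1$. The generator $\mathcal L$ of \eqref{eq:closed} satisfies
\begin{align*}
\mathcal LV&=2\lambda V+|x|^2+2x\T Lr+\sigma^2\tr L\\
&\ge2\lambda V+\tfrac12|x|^2-2\|L\|^2|r|^2+\sigma^2\tr L\ \ge\ 2\lambda(V-C')
\end{align*}
for some $C'\ge0$. The drift has linear growth, so It\^o's formula yields $\EE V(X_t)\ge e^{2\lambda t}(V(X_0)-C')$. This proves (1) on the nonempty open set $\{V>C'+\|L\|\}$.

For (2), $r$ is bounded. Let $w$ be a real unit left eigenvector of $\bar A_S$ for $\lambda_0$. Then $e^{-\lambda_0t}w\T X_t$ converges almost surely to a limit $Z$, and
\[
e^{\lambda_0t}Z=w\T X_t+\xi_t+\int_t^\infty e^{-\lambda_0(s-t)}w\T r(X_s)\,ds,
\]
where $\xi_t\sim\mathcal N(0,\sigma^2/(2\lambda_0))$ is independent of the history $\mathcal H_t$ up to time $t$. Hence
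\[
\mathbb P(Z=0\mid\mathcal H_t)\le\mathbb P\big(|\xi_0|\le\|r\|_\infty/\lambda_0\big)<1 .
\]
By L\'evy's zero--one law, $Z\ne0$ almost surely, which proves (2).
\end{proof}

The quadratic order cannot be improved. When an equilibrium exists, translate it so that its mean is $-B_S\T P_Sx$. The conditional means move by linear functions of $x$, so $\varepsilon_\psi(x)=O(|x|^2)$, and the closed loop has the Hurwitz matrix $A_S^*$.

\section{Realization of Prescribed Reactions}\label{sec:realization}

Define the \emph{reaction matrix} $E=\diag(\phi_i)^{-1}F$. It has unit diagonal and $E(\infty)=M$. When player $i$ applies its mean response, $-E_{ij}(z)$ is the transfer function from $u^j$ to $u^i$ at the complex frequency $z+\rho/2$.

For small discount rates, the reaction matrix can be prescribed almost freely. We require only positivity at $z=0$ and an interpolation condition at the unstable modes.

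\begin{theorem}\label{thm:realize}
Let $a$ be a monic polynomial of degree $k\ge0$ with all roots in $\re z>0$. Let $E^0$ be a proper rational $N\times N$ matrix with unit diagonal and no poles in $\re z\ge0$. Assume that $E^0(0)$ is symmetric positive definite and that $E^0\equiv\bJ\pmod a$. Then there are integers $d,m$, a Hurwitz polynomial $c$, and a constant $C$ such that, for every sufficiently small $\rho>0$, some game with discount rate $\rho$ satisfies Assumption~\ref{ass} and the following.
\begin{enumerate}
\item $\alpha=a\,(z+\rho)^{d-k}$, and $\phi_i=c/\big(a\,(z+\rho)^m\big)$ for every $i$.
\item $M=E^0(\infty)$ and $E\equiv\bJ\pmod a$.
\item $\|E(z)-E^0(z)\|\le C\rho$ for $\re z\ge-\rho/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
We construct a candidate for $\Pi$, realize it by a cost, and recover $F$ from \eqref{eq:factor}. Throughout, $\rho\le1$ is small, and $C,C_1,C_2$ do not depend on $\rho$.

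\emph{Step 1: a positive interpolant.} Put
\[
\tau=\frac{a^\sim a\,(1-z^2)^2}{a^\sim a\,(1-z^2)^2-z^2},\qquad
\Sigma^0=(1-\tau)\bJ+\tau\Big(I+\frac{E^0(0)-I}{1-z^2}\Big).
\]
On the imaginary axis, $0<\tau\le1$, and the last bracket is a convex combination of $I$ and $E^0(0)$. Also $\Sigma^0=I+O(z^{-2})$ at infinity. Thus $\Sigma^0=(\Sigma^0)^\sim$ is uniformly positive definite on the axis. It has unit diagonal and $\Sigma^0(0)=E^0(0)$. The denominator of $\tau$ is nonzero at the roots of $a$, so $\Sigma^0\equiv\bJ\pmod a$.

Set $\Theta=\Sigma^0-E^0$, which has zero diagonal and vanishes at $0$. Choose a monic Hurwitz polynomial $p$ of degree at least $k$ such that $p\Sigma^0$ and $pE^0$ have no poles in $\re z\le0$. Put
\[
m=\deg p+1-k,\qquad \nu=m+2k+2 .
\]

\emph{Step 2: a small correction.} Let $Y(\zeta)$ be the Hermite interpolant, of degree at most $m$, of
\[
\zeta\longmapsto-(1-\zeta)^\nu\,\Theta(\rho\zeta)/(a^\sim a)(\rho\zeta)
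\]
at $-1$, with multiplicity $m$, and at $-1/2$. Since $\Theta(0)=0$, this function is holomorphic and $O(\rho)$ on $|\zeta|\le2$. The coefficients of $Y$ are therefore $O(\rho)$. Define
\[
D(z)=a^\sim(z)a(z)\,Y(z/\rho)\,(1-z/\rho)^{-\nu}.
\]
Then $D$ has zero diagonal, $D\equiv D^\sim\equiv0\pmod a$, and
\begin{equation}\label{eq:interp}
\Theta+D\equiv0\pmod{(z+\rho)^m(z+\rho/2)} .
\end{equation}
For $\re\zeta\le1/2$ we have $|1-\zeta|\ge(1+|\zeta|)/3$. The choice of $\nu$ and the inequality $|z|\le|z/\rho|$ give
\begin{equation}\label{eq:Dsmall}
\|D(z)\|\le C\rho\,(1+|z|)^{-2},\qquad\re z\le\rho/2 .
\end{equation}
Put
\[
\Sigma=\Sigma^0+D+D^\sim,\qquad E^1=E^0+D^\sim,\qquad\text{so that}\quad\Sigma=E^1+\Theta+D .
\]
Both $\Sigma$ and $E^1$ have unit diagonal and are congruent to $\bJ$ modulo $a$.

\emph{Step 3: the candidate for $\Pi$.} For $\Lambda>0$ set
\[
c=(z+\Lambda)p,\qquad\phi=\frac{c}{a\,(z+\rho)^m},\qquad\Xi=\phi^\sim\phi\,\Sigma .
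\]
The function $\phi^\sim\phi$ is even and tends to $1$ at infinity, so $\Xi-I=O(z^{-2})$. The function
\[
\kappa(\omega)=\frac{|p(\ii\omega)|^2}{|a(\ii\omega)|^2(1+\omega^2)^{m-1}}
\]
is positive and equals $1+O(\omega^{-2})$. By \eqref{eq:Dsmall}, the least eigenvalue of $\kappa(\omega)\Sigma(\ii\omega)$ is at least $\max\{C_1^{-1},1-C_1/(1+\omega^2)\}$ for some $C_1$. It is therefore at least $(\omega^2+1)/(\omega^2+C_2)$ for a sufficiently large $C_2$. Fix $\Lambda^2=C_2+1$. Since $\rho\le1$,
\begin{equation}\label{eq:positive}
\Xi(\ii\omega)\succeq\frac{\omega^2+\Lambda^2}{\omega^2+1}\,\kappa(\omega)\Sigma(\ii\omega)\succeq\Big(1+\frac1{\omega^2+C_2}\Big)I .
\end{equation}

\emph{Step 4: the dynamics and the cost.} Put $n=m+\nu+k$ and $d=Nn$, and define
\[
\delta_1=a\,(z+\rho)^{m+\nu},\qquad\delta_2=\cdots=\delta_N=(z+\rho)^n .
\]
Let $\hat A$ be block diagonal, with the companion matrices of the $\delta_j$ as blocks, and let $A=\hat A+\rho/2$. Take an orthogonal matrix $O$ with first row $\one\T/\sqrt N$, and set $B=(I_N\otimes e_n)O$, where $e_n$ is the last coordinate vector of $\R^n$. Then
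\[
G=\Psi T^{-1},\qquad\Psi=I_N\otimes(1,z,\ldots,z^{n-1})\T,\qquad T=O\T\diag(\delta_j).
\]
The eigenvalues of $A$ other than $-\rho/2$ occur only in the first block. In that block every $b_i$ equals $e_n/\sqrt N$, and a companion pair is controllable. Hence each $(A,b_i)$ is stabilizable by the Hautus test.

We claim that $Z=T^\sim(\Xi-I)T$ is a polynomial. Put $q=c\,(z+\rho)^\nu$. The matrix $q\Sigma$ has no poles in $\re z\le0$, so by symmetry $q^\sim q\Sigma$ is a polynomial. Since $\Sigma=\Sigma^\sim\equiv\bJ\pmod a$, we can write $\Sigma=\bJ+a^\sim a\,\Sigma'$ with $\Sigma'$ holomorphic at the roots of $a^\sim a$. Thus $q^\sim q\Sigma'$ is also a polynomial. Now $O\bJ O\T=\diag(N,0,\ldots,0)$ and $\phi\delta_1=q$, whence
\[
T^\sim\Xi T=\diag(Nq^\sim q,0,\ldots,0)+(a\phi T)^\sim\,\Sigma'\,(a\phi T).
\]
The matrix $a\phi T$ is $q$ times a polynomial matrix. This proves the claim.

We have $Z=Z^\sim$ and $\deg Z\le2n-2$. Each $\delta_j$ has degree $n$ and no imaginary roots. By \eqref{eq:positive}, there is $\epsilon>0$ such that $Z\succeq2\epsilon\Psi^\sim\Psi$ on the imaginary axis. By (F2), $Z-\epsilon\Psi^\sim\Psi=H^\sim H$. Taking traces on the axis shows that $\deg H\le n-1$, so $H=H_0\Psi$ for a constant real matrix $H_0$. Set
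\[
Q=\epsilon I+H_0\T H_0\succ0 .
\]
Then $\Psi^\sim Q\Psi=Z$, and the game $(A,B,Q)$ has $\Pi=\Xi$.

\emph{Step 5: identification of the responses.} The diagonal of \eqref{eq:factor} gives $\phi_i^\sim\phi_i=\phi^\sim\phi$. The ratio
\[
\phi_i/\phi=\alpha_i/\big(c\,(z+\rho)^{d-k-m}\big)
\]
has no zeros or poles in $\re z\ge0$. It equals $1/(\phi_i/\phi)^\sim$, so it has no poles in $\re z\le0$ either. It tends to $1$ at infinity, and hence $\phi_i=\phi$. This proves (1).

Equation \eqref{eq:factor} now reads $F+h=\phi\Sigma$, or
\begin{equation}\label{eq:liouville}
(F-\phi\bJ)-\phi(E^1-\bJ)=\phi(\Theta+D)-h .
\end{equation}
By \eqref{eq:interp} and the choice of $p$, the right side has no poles in $\re z\le0$ and vanishes at $-\rho/2$. On the left, $\phi(E^1-\bJ)$ has no poles in $\re z>0$, because $E^1\equiv\bJ\pmod a$. The entries of $F-\phi\bJ$ are
\[
F_{ij}-F_{ii}=M_{ij}-1+K_i(g_j-g_i).
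\]
The first block of $b_j-b_i$ is zero, so their only possible pole is $-\rho$. Both sides of \eqref{eq:liouville} are therefore proper, free of poles, and zero at one point. They vanish identically. Thus $F=\phi E^1$ and $E=E^1$, and (2) and (3) follow from Step~2.

\emph{Step 6: Assumption~\ref{ass}.} By \eqref{eq:detPi},
\[
\alpha_S^\sim\alpha_S=\alpha^\sim\alpha\,(\phi^\sim\phi)^{|S|}\det\Sigma_S .
\]
For small $\rho$, the functions $\alpha$ and $\phi$ have no zeros or poles in the strip $|\re z|\le\rho/2$. In that strip $\Sigma(z)=\Sigma^0(\ii\operatorname{Im}z)+O(\rho)$ uniformly, so $\Sigma_S(z)$ is invertible. The Hurwitz polynomial $\alpha_S$ therefore has all its roots in $\re z<-\rho/2$. Equivalently, $A_S^*$ is Hurwitz.
\end{proof}

\section{Classification of Stable Coalitions}\label{sec:class}

Fix $N\ge2$ and $k\ge0$. A game is \emph{of type $k$} if it satisfies Assumption~\ref{ass}, exactly $k$ eigenvalues of $A$ have real part greater than $\rho$, and all the others have negative real part. A family $\cF$ of coalitions is \emph{$k$-admissible} if it contains all singletons and, when $k$ is odd, contains no even coalition.

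\subsection{Prescribing the Zeros of Principal Minors}

Take $a=(z-1)^k$. For a rational matrix $E\equiv\bJ\pmod a$, define
\[
\cD_S[E](z)=\Big(\frac{z+1}{z-1}\Big)^{k(|S|-1)}\det E_S(z).
\]
Subtracting one row of $E_S$ from the others shows that $\cD_S[E]$ is holomorphic at $z=1$. Its zeros will give the unstable modes of $S$. We control them for all coalitions simultaneously by composing a matrix polynomial with an approximate conformal map. The use of conformal maps to avoid forbidden values is familiar from gain margin problems \cite{Tan80}.

\begin{proposition}\label{prop:curve}
Let $\cF$ be $k$-admissible, and let $M^0$ be symmetric positive definite with unit diagonal. There is a matrix $E^0$ satisfying the hypotheses of Theorem~\ref{thm:realize} for $a=(z-1)^k$, with $E^0(\infty)=M^0$, such that $\cD_S[E^0]$ has no zeros in $\re z\ge0$ when $S\in\cF$, and has a zero in $\re z>0$ when $S\notin\cF$.
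\end{proposition}

\begin{proof}
Put $\iota=\min\{k,1\}$. For a polynomial matrix $R(t)$, with $R(0)=\bJ$ if $k\ge1$, define the polynomial
\[
\beta_S[R](t)=t^{-\iota(|S|-1)}\det R_S(t).
\]

\emph{Step 1: a real path.} Let $\Omega_{ij}=\operatorname{sgn}(j-i)$, and set
\[
R^0(t)=\begin{cases}
M^0,&k=0,\\
(1-t)\bJ+tM^0,&k\ge2\text{ even},\\
(1-t^2)(\bJ+t\Omega)+t^2M^0,&k\text{ odd}.
\end{cases}
\]
We claim that $\beta_S[R^0]$ has no zeros in $[-1,1]$ for $S\in\cF$. This is clear for $k=0$. For even $k\ge2$,
\[
\beta_S[R^0](t)=\det M^0_S\,\big(t+(1-t)\one\T(M^0_S)^{-1}\one\big).
\]
The unit diagonal and the Cauchy--Schwarz inequality give $\one\T(M^0_S)^{-1}\one\ge1$, so this is positive for $t\le1$.

For odd $k$ and real $t$ with $0<|t|\le1$, the symmetric part of $R^0(t)$ is positive definite, so its principal submatrices are invertible. To compute $\beta_S[R^0](0)$, replace every row of $R^0_S$ after the first by its difference with the preceding row, divide these rows by $t$, and set $t=0$. The resulting rows are $\one\T$ and $-(e_j+e_{j+1})\T$, $1\le j<|S|$. The common kernel of the latter rows is spanned by $(1,-1,1,\ldots)\T$. This vector is not orthogonal to $\one$, because $|S|$ is odd. The claim follows.

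\emph{Step 2: inserting zeros.} Each $S\notin\cF$ has at least two members. For such $S$, let $y_i=1/|S|$ for $i\in S$ and $y_i=2$ otherwise, and put
\[
C^S=\diag(1-y_i)^{-1}(I-y\one\T).
\]
This matrix has unit diagonal. Its principal minor on $S'$ is a nonzero multiple of $1-\sum_{i\in S'}y_i$, so it vanishes exactly when $S'=S$.

Choose distinct points $t_S$, $S\notin\cF$, in the open upper half-plane with $|t_S|=2$. For $l\ge1$ set
\[
R(t)=R^0(t)+t^l(1-t^2)H_l(t),
\]
where $H_l$ is the Lagrange interpolant determined by $R(t_S)=R(\bar t_S)=C^S$ for all $S\notin\cF$. If there are no such $S$, take $H_l=0$. The polynomial $H_l$ has real coefficients, zero diagonal and bounded degree, and its coefficients are $O(2^{-l})$. Hence $\beta_S[R]\to\beta_S[R^0]$ uniformly on the unit circle, and so on the unit disc, as $l\to\infty$. Fix $l$ so large that $\beta_S[R]$ has no zeros in $[-1,1]$ for $S\in\cF$.

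Let $\mathcal Z$ be the set of all complex zeros of the $\beta_S[R]$, $S\in\cF$. It is finite and invariant under conjugation, and it misses $[-1,1]$ and every $t_S$. For $S\notin\cF$ we have $\beta_S[R](t_S)=0$.

\emph{Step 3: selecting the zeros.} Take a simple polygonal arc that starts at $0$, otherwise stays in the open upper half-plane, passes through every $t_S$, and avoids $\mathcal Z$. Thicken this arc, its conjugate, and the interval $(-1,1)$. This gives a Jordan domain $\mathcal O$, symmetric under conjugation, such that
\[
\mathcal O\cap\R=(-1,1),\qquad t_S\in\mathcal O\ \ (S\notin\cF),\qquad\overline{\mathcal O}\cap\mathcal Z=\emptyset .
\]
Let $\chi$ be the Riemann map from the unit disc onto $\mathcal O$ with $\chi(0)=0$ and $\chi'(0)>0$. By uniqueness it commutes with conjugation, and by Carath\'eodory's theorem it extends to a homeomorphism of the closures. Thus $\chi(\pm1)=\pm1$, and $\chi(w)/w$ is continuous and nonzero on the closed disc.

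Approximate $\chi(w)/w$ uniformly by a real polynomial, and add a small affine term to make its values at $\pm1$ equal to $1$. Multiply the result by $w$ and call it $\varphi$. If the approximation is close enough, then $\varphi(w)/w\ne0$ and $\varphi(w)\notin\mathcal Z$ for $|w|\le1$. By Rouch\'e's theorem, $\varphi$ also takes every value $t_S$ in the open disc.

Finally, put
\[
\theta(z)=\Big(\frac{z-1}{z+1}\Big)^{\max\{k,1\}},\qquad E^0=R\circ\varphi\circ\theta .
\]
The function $\theta$ maps $\re z\ge0$ into the closed unit disc and $\re z>0$ onto the open disc. The matrix $E^0$ is proper, has unit diagonal, has no pole other than $-1$, and is congruent to $\bJ$ modulo $a$. In each of the three cases of Step~1, $E^0(0)=E^0(\infty)=M^0$. The assertions about zeros follow from
\[
\cD_S[E^0]=\beta_S[R]\big(\varphi(\theta)\big)\,\big(\varphi(\theta)/\theta\big)^{\iota(|S|-1)} .\qedhere
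\]
\end{proof}

\subsection{The Possible Families of Stable Coalitions}

Combining the two constructions gives the converse of Theorem~\ref{thm:parity}.

\begin{theorem}\label{thm:class}
Fix $N\ge2$, $k\ge0$, $\rho>0$, and a family $\cF$ of coalitions. The following are equivalent.
\begin{enumerate}
\item There are a game of type $k$, in some state dimension, and exploration weights for which every coalition has a time-local conditional equilibrium and the stable coalitions are exactly those in $\cF$.
\item The family $\cF$ is $k$-admissible.
\end{enumerate}
When these conditions hold, the game can be chosen so that every member of every coalition outside $\cF$ has realized payoff $-\infty$. In addition, $M$ can be any prescribed symmetric positive definite matrix with unit diagonal. Any equal weights then work, and for $M=I$ arbitrary weights work.
\end{theorem}

\begin{proof}
$(1)\Rightarrow(2)$. Singletons are stable. In a game of type $k$, $\det(\rho-A)$ has sign $(-1)^k$, so Theorem~\ref{thm:parity} excludes even coalitions when $k$ is odd.

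$(2)\Rightarrow(1)$. For $s>0$, the substitution $(A,B,Q,\rho)\mapsto(sA,sB,Q,s\rho)$ leaves $K$ and $M$ unchanged and multiplies $A_S^*$ and $\bar A_S$ by $s$. It therefore suffices to construct the game for one discount rate.

Let $M^0$ be the prescribed matrix. Apply Theorem~\ref{thm:realize} to the matrix $E^0$ of Proposition~\ref{prop:curve}. The matrix $A$ has the eigenvalue $1+\rho/2$ with multiplicity $k$, and its only other eigenvalue is $-\rho/2$. The game is thus of type $k$ for small $\rho$. Since $M=M^0$, Proposition~\ref{prop:response} gives an equilibrium for every coalition under the stated weights. Moreover,
\begin{align*}
\det M_S\,\det(z+\rho/2-\bar A_S)&=\alpha\det F_S\\
&=(z+\rho)^{d-k-m|S|}\,c^{|S|}\,\frac{\det E_S}{a^{|S|-1}} .
\end{align*}
For small $\rho$, the eigenvalues of $\bar A_S$ with nonnegative real part are therefore the numbers $z+\rho/2$ with $\re z\ge-\rho/2$ and $\cD_S[E](z)=0$.

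On this half-plane, $\cD_S[E]-\cD_S[E^0]=O(\rho)$ uniformly. Outside the disc $|z-1|<1/2$ this follows from Theorem~\ref{thm:realize}(3), and inside it follows from the maximum principle.

If $S\in\cF$, the rational function $\cD_S[E^0]$ has no zeros in $\re z\ge0$ and equals $\det M^0_S>0$ at infinity. It is thus bounded away from zero on a fixed, slightly larger half-plane. Hence $\bar A_S$ is Hurwitz for small $\rho$. If $S\notin\cF$, Rouch\'e's theorem gives a zero of $\cD_S[E]$ near a fixed zero of $\cD_S[E^0]$ in $\re z>0$. For small $\rho$, the matrix $\bar A_S$ then has an eigenvalue with real part above $\rho/2$, and Remark~\ref{rem:payoff} applies. There are finitely many coalitions, so one value of $\rho$ serves for all.
\end{proof}

Two choices of $\cF$, both with $M=I$, show the range of the theorem.

\begin{corollary}\label{cor:examples}
For every $N\ge2$ and $\rho>0$, there are games satisfying Assumption~\ref{ass}, in which every coalition has an exact equilibrium for all exploration weights, of each of the following kinds.
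\begin{enumerate}
\item The matrix $A$ has exactly one unstable eigenvalue, every odd coalition is stable, and every even coalition has realized payoff $-\infty$.
\item The matrix $A$ is Hurwitz, every proper coalition is stable, and the grand coalition has realized payoff $-\infty$.
\end{enumerate}
\end{corollary}

\begin{remark}
For odd $k$ the state dimension must grow with $N$. Suppose that $\det(\rho-A)<0$ and $S$ has an equilibrium. Then $\phi_i(\rho/2)<0$. Evaluating \eqref{eq:gi} at $-\rho/2$ for $j\ne i$, and using the definition of $\phi_i$ for $j=i$, gives
\[
\phi_i(\rho/2)\,(M_Su)^i=u^i+g_i(\rho/2)\T P_iB_Su .
\]
If $B_Su=0$, then $u\T\Gamma_S^{-1}M_Su\le0$, which forces $u=0$. Hence $d\ge|S|$.
\end{remark}

\section{A Two-Player Example}\label{sec:example}

The obstruction already appears in the smallest possible dimension. Take $N=d=2$, $\rho=1$, and
\[
A=\begin{pmatrix}3&0\\0&-2\end{pmatrix},\qquad
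B=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad
Q=\begin{pmatrix}36&-72\\-72&194\end{pmatrix}.
\]
Substitution in \eqref{eq:riccati} verifies
\[
P_1=\begin{pmatrix}9&-8\\-8&26\end{pmatrix},\qquad
P_2=\frac15\begin{pmatrix}288&-198\\-198&178\end{pmatrix}.
\]
The eigenvalues of $A_1$ are $-2,-6$, and those of $A_2$ are $-6,-7$. For $S=\{1,2\}$, the polynomial \eqref{eq:detPi} is $(y-56)(y-78)$ with $y=z^2-1/4$. Thus $A_S^*$ has eigenvalues $-7$ and $(1-\sqrt{313})/2$, and Assumption~\ref{ass} holds.

Formula \eqref{eq:KM} gives
\[
K=\begin{pmatrix}9&-8\\18&-4\end{pmatrix},\qquad
M=\begin{pmatrix}1&1/7\\9/2&1\end{pmatrix},\qquad
\bar A_S=\frac15\begin{pmatrix}240&-344\\315&-458\end{pmatrix}.
\]
Since $\det M=5/14>0$, an equilibrium exists exactly when $\gamma^2/\gamma^1=63/2$. Both sides of \eqref{eq:identity} equal $-156/7$. The eigenvalues of $\bar A_S$ solve $5s^2+218s-312=0$, and the positive root is approximately $1.39$. Each player alone stabilizes the state. Together, at an exact equilibrium with finite frozen values, both earn $-\infty$.

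\section{Concluding Remarks}\label{sec:conclusion}

The value estimates of \cite{Liu26} are stated for the frozen problems, and the results above show that this restriction is essential in linear-quadratic games. Exact compatibility, a common state cost and a mean-reverting state do not together imply a finite realized payoff. Large exploration does not change the conclusion, because $\bar A_S$ does not depend on the weights. With an odd number of unstable modes faster than the discount rate, an even coalition can stabilize the state only by departing from its frozen responses at quadratic order in the Kullback--Leibler error.

Our results concern unbounded scalar actions and a common state cost. They do not conflict with the compact-action estimates of \cite{Liu26}. The proof of Theorem~\ref{thm:class} gives no useful upper bound on the state dimension. For the alternating pattern of Corollary~\ref{cor:examples}(1), the least possible dimension is at least $N$, and its order of growth remains open.

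\begin{thebibliography}{99}

\bibitem{GMP09} A.~N. G\"unde\c{s}, A.~N. Mete, and A.~Palazo\u{g}lu. Reliable decentralized PID controller synthesis for two-channel MIMO processes. \emph{Automatica}, 45:353--363, 2009.

\bibitem{HS94} M.~Hovd and S.~Skogestad. Pairing criteria for decentralized control of unstable plants. \emph{Industrial \& Engineering Chemistry Research}, 33:2134--2139, 1994.

\bibitem{JZ23} Y.~Jia and X.~Y. Zhou. $q$-Learning in continuous time. \emph{Journal of Machine Learning Research}, 24(161):1--61, 2023.

\bibitem{Kal64} R.~E. Kalman. When is a linear control system optimal? \emph{Journal of Basic Engineering}, 86:51--60, 1964.

\bibitem{LR95} P.~Lancaster and L.~Rodman. \emph{Algebraic Riccati Equations}. Clarendon Press, Oxford, 1995.

\bibitem{Liu26} J.~Liu. Continuous-time reinforcement learning for $N$-player stochastic differential games with exploratory policies. arXiv:2607.19928, 2026.

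\bibitem{Nie71} A.~Niederlinski. A heuristic approach to the design of linear multivariable interacting control systems. \emph{Automatica}, 7:691--701, 1971.

\bibitem{RS08} J.~B. Rawlings and B.~T. Stewart. Coordinating multiple optimization-based controllers: New opportunities and challenges. \emph{Journal of Process Control}, 18:839--845, 2008.

\bibitem{SHNK26} G.~Salizzoni, S.~Hall, B.~Nortmann, and M.~Kamgarpour. Stability and equilibrium selection in receding horizon linear-quadratic games. arXiv:2612.03437, 2026.

\bibitem{Tan80} A.~Tannenbaum. Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. \emph{International Journal of Control}, 32:1--16, 1980.

\bibitem{WZZ20} H.~Wang, T.~Zariphopoulou, and X.~Y. Zhou. Reinforcement learning in continuous time and space: A stochastic control approach. \emph{Journal of Machine Learning Research}, 21(198):1--34, 2020.

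\bibitem{You61} D.~C. Youla. On the factorization of rational matrices. \emph{IRE Transactions on Information Theory}, 7:172--189, 1961.

\end{thebibliography}

\end{document}
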